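# Modular Adaptive Safety via a Minimum Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the input-to-state safety (ISSf) theorem of Cohen and Belta for modular adaptive control. The theorem concerns control affine systems with linearly parameterized uncertainty, under a constraint with the same relative degree with respect to the input and the parameters. It states that enforcing a high order control barrier function inequality renders an explicitly inflated safe set forward invariant, provided the estimation error is bounded. We prove it, with the original gains, by evaluating each level of the barrier recursion at a time when it is smallest. No invariance theorem, comparison system, or gradient condition is used, and the barrier inequality is needed only along the trajectory. We also give a short proof of the companion stability theorem under its original hypotheses.

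## I. Introduction

Modular adaptive control [2] designs the controller and the parameter estimator separately, treating the estimation error as a disturbance that the controller must tolerate. Cohen and Belta [1] carried this idea over to safety-critical control by combining control barrier functions (CBFs) [3], input-to-state safety (ISSf) [4], and high order CBFs (HOCBFs) [5], [6]. Their main theorem [1, Thm. 2] converts a bound on the estimation error into forward invariance of an inflated safe set. A companion result [1, Thm. 1] uses a control Lyapunov function (CLF) to establish input-to-state stability (ISS) and convergence.

The proofs of such invariance statements that we know of in the barrier literature follow two routes. The first is geometric. In [1], Nagumo's theorem is applied to each of the sets whose intersection is the inflated safe set. The recent ISSf result [8, Thm. 1] also uses Nagumo's theorem, after a lemma showing that the inflated level is a regular value. The closest earlier result is due to Lyu, Xu, and Hong [7, Thm. 1(i)], who obtain the same recursion of gains in a verification setting. They shift the barrier functions and the class $\mathcal K$ functions and then invoke [6, Prop. 1], which rests on tangent cones and Brezis's theorem.

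The second route is comparison with an auxiliary differential equation. The HOCBF theorem of [5] iterates a scalar comparison lemma of the kind given in [9], and [7, Lem. 2] provides a version with inputs. Konda, Ames, and Coogan [10] use minimal solutions to dispense with both regular values and Lipschitz comparison functions. Panja and Platzer [11] derive formal proof rules for CBFs from comparison principles.

Each of these arguments requires at least one of the following: 1) a general invariance theorem, together with a passage from signs of derivatives to tangent cones; 2) an auxiliary differential equation, together with existence and comparison results for it. Our objective is to prove [1, Thm. 2] with neither. Apart from the chain rule, we use two facts from calculus: a continuous function attains its minimum on $[0,t]$, and its derivative at a minimizer other than $0$ is nonpositive. Inspecting a differential inequality at an extremum is the classical device behind maximum principles [12], and descending through the recursion one level at a time follows [1], [5], [7]. Our observation is that this device alone settles each level.

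We make two contributions. The main one is a proof of [1, Thm. 2] consisting of one completed square and a one-line induction step. It retains the relative degree assumption and the bound on the estimation error, drops the gradient condition, and requires the barrier inequality only along the differentiable solution under study. The second is a short proof of [1, Thm. 1], included so that both theorems of [1] are covered. It uses a standard composite Lyapunov function, for which we claim no novelty.

Sec. II fixes the setting. Sec. III treats stability, and Sec. IV, which is independent of it, contains the main proof. Sec. V revisits the example of [1], and Sec. VI concludes.

## II. Preliminaries and Problem Formulation

*Notation.* We write $\mathcal K_\infty$ for the increasing homeomorphisms of $\mathbb R_{\ge0}$, and $\mathcal K_\infty^e$ for the increasing homeomorphisms of $\mathbb R$ that fix $0$. The Euclidean norm is $\|\cdot\|$, and $\|d\|_\infty=\sup_t\|d(t)\|$. For a differentiable scalar function $h$ and a vector- or matrix-valued function $f$, we set $L_fh=\nabla h\,f$, with $\nabla h$ a row vector.

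### A. Input-to-state stability

Following [1], we study the system
$$
\dot x=f(x)+F(x)\theta+g(x)u, \tag{1}
$$
with state $x\in\mathbb R^n$, input $u\in\mathbb R^m$, unknown constant parameter $\theta\in\mathbb R^p$, and locally Lipschitz $f,F,g$. An estimate $\hat\theta$ has error $\tilde\theta:=\theta-\hat\theta$, so (1) reads
$$
\dot x=f(x)+F(x)\hat\theta+g(x)u+F(x)\tilde\theta. \tag{2}
$$
The closed-loop system is obtained by setting $u=k(x,\hat\theta)$.

**Definition 1.** The closed-loop system is *exponentially ISS* (eISS) if there are $c,\lambda>0$ and $\iota\in\mathcal K_\infty$ such that, for bounded $\tilde\theta$, its trajectories satisfy
$$
\|x(t)\|\le c\|x(0)\|e^{-\lambda t}+\iota(\|\tilde\theta\|_\infty),\qquad t\ge0.
$$

Both proofs handle the last term of (2) in the same way. For a row vector $a$ and $\varepsilon>0$, expanding $\|a^\top\pm\frac\varepsilon2\tilde\theta\|^2\ge0$ gives
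$$
|a\tilde\theta|\le\tfrac1\varepsilon\|a\|^2+\tfrac\varepsilon4\|\tilde\theta\|^2. \tag{3}
$$

### B. Input-to-state safety

A set is *forward invariant* if every solution that starts in it remains in it throughout its interval of existence. The safe sets considered here, and their inflations, have the form
$$
\mathcal C=\bigcap_{i=1}^r\{x\mid\psi_{i-1}(x)\ge0\},\qquad
\mathcal C_\delta=\bigcap_{i=1}^r\{x\mid\psi_{i-1}(x)\ge-\gamma_i(\delta)\}, \tag{4}
$$
where the functions $\psi_i$ are specified in Sec. IV.

**Definition 2.** The closed-loop system is *ISSf* on $\mathcal C$ if there are $\gamma_1,\dots,\gamma_r\in\mathcal K_\infty$ such that, for each $\delta\ge0$, the set $\mathcal C_\delta$ is forward invariant whenever $\tilde\theta$ is piecewise continuous with $\|\tilde\theta\|_\infty\le\delta$.

**Problem 1.** Derive the ISS and ISSf guarantees of [1], with the same constants, directly from the inequalities imposed on the controller and the estimator.

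## III. Modular Adaptive ISS

We begin by recalling the estimators admitted in [1]. The conditions below are the hypotheses of [1, Lem. 1]; we do not use that lemma's conclusions.

**Assumption 1.** The estimate obeys $\dot{\hat\theta}=\tau(\hat\theta,t)$, with $\tau$ locally Lipschitz in $\hat\theta$ and piecewise continuous in $t$. There are a continuously differentiable function $V_\theta(\tilde\theta,t)$ and constants $\eta_1,\eta_2,\eta_3>0$, $T\ge0$ such that
$$
\eta_1\|\tilde\theta\|^2\le V_\theta\le\eta_2\|\tilde\theta\|^2,\qquad
\dot V_\theta\le0\ \ (t\ge0),\qquad
\dot V_\theta\le-\eta_3\|\tilde\theta\|^2\ \ (t\ge T).
$$

In [1, Thm. 1], a continuously differentiable eISS-CLF $V$ and a controller $k$ satisfy, for some $c_1,c_2,c_3,\varepsilon>0$ and all $(x,\hat\theta)$,
$$
c_1\|x\|^2\le V(x)\le c_2\|x\|^2, \tag{5a}
$$
$$
L_fV+L_FV\hat\theta+L_gV\,k(x,\hat\theta)\le-c_3V-\tfrac1\varepsilon\|L_FV\|^2. \tag{5b}
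$$
Trajectories in this section are locally absolutely continuous, and differential inequalities along them hold almost everywhere. As in [1], they are taken to be defined for all $t\ge0$.

**Theorem 1** (cf. [1, Thm. 1]). *If (5) and Assumption 1 hold, then the closed-loop system is eISS, with*
$$
\|x(t)\|\le\sqrt{\tfrac{c_2}{c_1}}\,\|x(0)\|e^{-c_3t/2}+\tfrac12\sqrt{\tfrac{\varepsilon}{c_1c_3}}\,\|\tilde\theta\|_\infty. \tag{6}
$$
*Moreover, $x(t)\to0$ exponentially as $t\to\infty$.*

*Proof.* Combining (2), (3), and (5b) gives
$$
\dot V\le-c_3V+\tfrac\varepsilon4\|\tilde\theta\|^2. \tag{7}
$$
Since $V_\theta$ does not increase, $\tilde\theta$ is bounded. Put $b:=\varepsilon\|\tilde\theta\|_\infty^2/(4c_3)$. By (7), $e^{c_3t}(V-b)$ does not increase, so $V(x(t))\le e^{-c_3t}V(x(0))+b$. Applying (5a) and taking square roots gives (6).

Now let $W(t):=V(x(t))+\frac{\varepsilon}{2\eta_3}V_\theta(\tilde\theta(t),t)$ and $\mu:=\min\{c_3,\frac{\eta_3}{2\eta_2}\}$. For $t\ge T$, (7) and Assumption 1 give
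$$
\dot W\le-c_3V-\tfrac\varepsilon4\|\tilde\theta\|^2\le-\mu W.
$$
Thus $e^{\mu t}W$ does not increase on $[T,\infty)$, and there $c_1\|x(t)\|^2\le W(T)e^{-\mu(t-T)}$. ∎

The derivation of (6) is valid on any interval of existence, so it also excludes finite escape to infinity. Adding a multiple of $V_\theta$ to $V$ is customary in concurrent learning [13]. Here it replaces the $\mathcal L_2$ estimates, the bound on $\dot x$, and Barbalat's lemma used in [1].

## IV. Modular Adaptive ISSf

We now turn to the main theorem. Fix a constraint function $h:\mathbb R^n\to\mathbb R$, an integer $r\ge1$, functions $\alpha_1,\dots,\alpha_r\in\mathcal K_\infty^e$, and $\varepsilon>0$. Define
$$
\psi_0:=h,\qquad\psi_i:=L_f\psi_{i-1}+\alpha_i(\psi_{i-1}),\quad 1\le i\le r-1. \tag{8}
$$
As in [1], the data are smooth enough for these functions to be defined and differentiable. We need only the following part of the assumption in [1] that $h$ has relative degree $r$ with respect to both $u$ and $\tilde\theta$.

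**Assumption 2.** For $0\le j\le r-2$, the functions $L_gL_f^jh$ and $L_FL_f^jh$ vanish identically.

By induction on (8), $\psi_i$ is a function of $h,L_fh,\dots,L_f^ih$. The chain rule and Assumption 2 then give $L_g\psi_i=0$ and $L_F\psi_i=0$ for $i\le r-2$. Hence the term $L_f\psi_{i-1}$ in (8) is the time derivative of $\psi_{i-1}$ along (2), and (8) is the recursion used in [1].

Let $K_h(x,\hat\theta)$ be the set of inputs $u$ that satisfy, at the state $x$,
$$
L_f\psi_{r-1}+L_F\psi_{r-1}\hat\theta+L_g\psi_{r-1}u+\alpha_r(\psi_{r-1})\ge\tfrac1\varepsilon\|L_F\psi_{r-1}\|^2. \tag{9}
$$

**Definition 3** ([1]). A function $h$ of relative degree $r$ is an *ISSf-HOCBF* if (9) can be satisfied strictly at every $(x,\hat\theta)$ and, for $1\le i\le r$, the gradient $\nabla\psi_{i-1}$ is nonzero on the boundary of $\{\psi_{i-1}\ge0\}$.

The gains $\gamma_1,\dots,\gamma_r$ of [1] can be written as a single recursion by adding one index:
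$$
\gamma_{r+1}(\delta):=\frac{\varepsilon\delta^2}{4},\qquad
\gamma_i(\delta):=-\alpha_i^{-1}\big(-\gamma_{i+1}(\delta)\big),\quad 1\le i\le r. \tag{10}
$$
Each is a composition of $\mathcal K_\infty$ functions and so belongs to $\mathcal K_\infty$. From now on, $\mathcal C_\delta$ is given by (4), (8), and (10). The second paragraph of the next theorem is the statement of [1, Thm. 2].

**Theorem 2.** *Let Assumption 2 hold and let $\delta\ge0$. Let $x$ be differentiable on $I=[0,t_{\max})$ and satisfy (2) at every $t\in I$, with*
$$
u(t)\in K_h(x(t),\hat\theta(t)),\qquad\|\tilde\theta(t)\|\le\delta.
$$
*If $x(0)\in\mathcal C_\delta$, then $x(t)\in\mathcal C_\delta$ for all $t\in I$.*

*In particular, suppose that $h$ is an ISSf-HOCBF, Assumptions 1 and 2 hold, and $\|\tilde\theta\|_\infty\le\delta$. Then every locally Lipschitz controller with $k(x,\hat\theta)\in K_h(x,\hat\theta)$ for all $(x,\hat\theta)$ renders $\mathcal C_\delta$ forward invariant.*

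*Proof.* Fix $t\in I$ and write $\gamma_i$ for $\gamma_i(\delta)$. Put $y_i:=\psi_i\circ x$ for $0\le i<r$, and $y_r:=\dot y_{r-1}+\alpha_r(y_{r-1})$, so that
$$
y_i=\dot y_{i-1}+\alpha_i(y_{i-1}),\qquad1\le i\le r. \tag{11}
$$
We show that $y_i\ge-\gamma_{i+1}$ on $[0,t]$ for $i=r,r-1,\dots,0$, which gives $x(t)\in\mathcal C_\delta$.

For $i=r$, it follows from (2), (9), and (3) that
$$
y_r\ge\tfrac1\varepsilon\|L_F\psi_{r-1}\|^2+L_F\psi_{r-1}\tilde\theta\ge-\tfrac{\varepsilon\delta^2}4=-\gamma_{r+1}.
$$

Suppose the bound holds for some $i\ge1$, and let $s$ minimize $y_{i-1}$ over $[0,t]$. It suffices to show that $y_{i-1}(s)\ge-\gamma_i$. If $s=0$, this holds because $x(0)\in\mathcal C_\delta$. If $s>0$, the left difference quotients at $s$ are nonpositive, so $\dot y_{i-1}(s)\le0$. Then (11), the induction hypothesis, and (10) give
$$
\alpha_i(y_{i-1}(s))\ \ge\ y_i(s)\ \ge\ -\gamma_{i+1}\ =\ \alpha_i(-\gamma_i). \tag{12}
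$$
Since $\alpha_i$ is strictly increasing, $y_{i-1}(s)\ge-\gamma_i$, which completes the induction.

In the second statement, $\hat\theta(\cdot)$ and $k$ are continuous. Every closed-loop solution is therefore continuously differentiable, and the first statement applies to it. ∎

The proof uses neither condition of Definition 3, and it uses the estimator only through continuity of $\hat\theta$ and the bound $\delta$. It does not require solutions to be unique or forward complete, or $\alpha_r$ to be Lipschitz.

**Remark 1.** The step (12) involves only left derivatives at positive times, so the estimate may jump. Let $k$ be as in Theorem 2, and let $\hat\theta$ be piecewise continuous with $\|\tilde\theta\|_\infty\le\delta$. At every $s>0$, a closed-loop solution has a left derivative given by (2) with the estimate $\hat\theta(s^-)$ and the input $k(x(s),\hat\theta(s^-))$. These values satisfy (9) and the error bound. The proof therefore applies with dots read as left derivatives, and the closed-loop system is ISSf on $\mathcal C$ in the sense of Definition 2.

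**Remark 2.** The most elementary alternative we know of is a crossing-time argument of the kind familiar from ISS theory [14]. One supposes that a bound fails, locates the last earlier time at which it held, establishes the sign of the derivative on the intervening interval, and applies the mean value theorem to reach a contradiction. The saving over that argument is smaller than the saving over the two routes of Sec. I. Still, (12) replaces all of these steps by an evaluation at one instant. The two calculus facts it uses are those from which the mean value theorem is itself proved.

## V. Example

The following example shows why it is useful to require (9) only along the trajectory. The mobile robot in [1, Sec. V] has dynamics $\ddot q=-D\dot q\|\dot q\|+u$, where $q\in\mathbb R^2$ and $D$ is an unknown diagonal matrix. The design choices made there are
$$
h=\|q-q_o\|^2-\tfrac14,\qquad\alpha_1(s)=s,\qquad\alpha_2(s)=\tfrac s2,\qquad\varepsilon=1.
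$$
Assumption 2 holds with $r=2$, and $\psi_1=2(q-q_o)^\top\dot q+h$.

At the state $q=q_o$, $\dot q=0$, we have $\nabla\psi_1=0$ and $\psi_1=-\frac14$. Inequality (9) then reads $-\frac18\ge0$, so $K_h$ is empty. Thus no controller satisfies (9) on the whole state space, as [1, Thm. 2] requires.

The first statement of Theorem 2 nevertheless applies. By (10), $\gamma_1(\delta)=\gamma_2(\delta)=\delta^2/2$. Hence every differentiable solution that starts in $\mathcal C_\delta$, and along which (9) and $\|\tilde\theta\|\le\delta$ hold, satisfies
$$
\|q(t)-q_o\|^2\ge\tfrac14-\tfrac{\delta^2}{2}.
$$
If $\delta^2<\frac12$, the coefficient $L_g\psi_1=2(q-q_o)^\top$ of the input in (9) stays bounded away from zero. Such a solution never approaches a state at which (9) is infeasible.

## VI. Conclusion

We proved the ISSf theorem of [1], for every relative degree and with the original gains, by inspecting each level of the barrier recursion at its minimum. Under the relative degree assumption, the argument needs only a bound on the estimation error and the barrier inequality along the solution. The companion ISS theorem follows from the same completed square and a composite Lyapunov function.

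## References

[1] M. H. Cohen and C. Belta, "Modular adaptive safety-critical control," arXiv:2303.04241, 2023.

[2] M. Krstić, I. Kanellakopoulos, and P. Kokotović, *Nonlinear and Adaptive Control Design*. Wiley, 1995.

[3] A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, "Control barrier function based quadratic programs for safety critical systems," *IEEE Trans. Autom. Control*, 2017.

[4] S. Kolathaya and A. D. Ames, "Input-to-state safety with control barrier functions," *IEEE Control Syst. Lett.*, 2019.

[5] W. Xiao and C. Belta, "Control barrier functions for systems with high relative degree," *Proc. IEEE Conf. Decis. Control*, 2019.

[6] X. Tan, W. Shaw Cortez, and D. V. Dimarogonas, "High-order barrier functions: Robustness, safety and performance-critical control," *IEEE Trans. Autom. Control*, 2022; arXiv:2104.00101.

[7] Z. Lyu, X. Xu, and Y. Hong, "Small-gain theorem for safety verification under high-relative-degree constraints," arXiv:2204.04376, 2022.

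[8] M. H. Cohen, P. Ong, and A. D. Ames, "Input-to-state safe backstepping: Robust safety-critical control with unmatched uncertainties," arXiv:2602.03691, 2026.

[9] P. Glotfelter, J. Cortés, and M. Egerstedt, "Nonsmooth barrier functions with applications to multi-robot systems," *IEEE Control Syst. Lett.*, 2017.

[10] R. Konda, A. D. Ames, and S. Coogan, "Characterizing safety: Minimal control barrier functions from scalar comparison systems," *IEEE Control Syst. Lett.*, 2021; arXiv:1908.09323.

[11] P. Panja and A. Platzer, "Comparison invariants for verifying control invariance," arXiv:2608.24598, 2026.

[12] M. H. Protter and H. F. Weinberger, *Maximum Principles in Differential Equations*. Prentice-Hall, 1967.

[13] G. Chowdhary and E. Johnson, "Concurrent learning for convergence in adaptive control without persistency of excitation," *Proc. IEEE Conf. Decis. Control*, 2010.

[14] E. D. Sontag and Y. Wang, "On characterizations of the input-to-state stability property," *Syst. Control Lett.*, 1995.
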